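# Adaptive Influence Maximization in Arbitrarily Evolving Social Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive seeding has a $(1-1/e)$ guarantee when the social network is drawn once and then stays fixed. Real networks keep changing during a campaign, so a strategy must also decide when to spend its budget. We let the network evolve over $T$ epochs according to an arbitrary stochastic process, correlated across edges and over time and accessible only through a simulator. Seeds may fail, cascades are observed, and one budget is shared by all epochs. For every fixed $\varepsilon>0$ we give a strategy that attains a $1-1/e-\varepsilon$ fraction of the value of the best adaptive strategy. Its running time is polynomial in the number of users, the budget and $T$. An inverse-polynomial additive loss is needed only when the optimum is tiny. The ratio is optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The proof prices the budget by a martingale, and computes that martingale with the help of a short seeding pattern.

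## 1 Introduction

A company that promotes a product through a social network gives free samples to a few seed users and relies on word of mouth. Kempe *et al.* [2] show that greedy selection gives a $(1-1/e)$-approximation in the independent cascade model. Tong, Wu, Tang and Du [1] argue that a strategy should follow the changes of the network. In their Dynamic Independent Cascade (DIC) model, seeds may fail and propagation probabilities are random. They separate the question of *which* users to seed from the question of *when* to seed them, and call an answer to the latter a seeding pattern. They show that waiting for each cascade to end is the best pattern, and that greedy selection under this pattern has ratio $1-1/e$.

In the DIC model, however, every probability is drawn only once, so waiting is free. If the network really changes, waiting is a gamble. Today's influential user may be gone tomorrow, and a much larger community may be about to form. Present changes may also carry information about later ones. Even with one seed, the choice of pattern becomes a general optimal stopping problem with exponentially many states. We ask whether the ratio $1-1/e$ survives, and show that it does.

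### 1.1 Related Work and Technique

Golovin and Krause [3] obtain the ratio $1-1/e$ on a fixed network through adaptive submodularity. Sun *et al.* [4] count the users reached by repeated cascades on a fixed network, with a separate budget for each repetition. The closest work on influence is by Auletta *et al.* [5]. They share one budget among independent epochs whose payoffs are added, and obtain the ratio $\frac12(1-1/e-\varepsilon)$. Gayraud *et al.* [6] study a known sequence of networks, and Peng [7] maintains a revocable seed set under updates. See [8] for a survey.

General simulation methods for multistage problems take time exponential in the number of stages [9], [10]. Chen and Goldberg [11] avoid this for optimal stopping. Their error is a fixed fraction of the largest possible reward. For relative error, the exponent of their running time grows with the coefficient of variation of the maximum reward, which here can be polynomial in the number of users. Cetin *et al.* [12] treat linear packing problems with normalized rewards and additive error $\varepsilon T$. None of these results gives a constant ratio for our problem in polynomial time.

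We use several known ideas. Martingale prices come from the duality theory of optimal stopping [13], [14], which has multiplicative and iterated forms [15], [16], [11]. We select nodes by threshold greedy [17], and build the strategy in small layers in the spirit of continuous greedy [18]. In Sec. 4.2 the true future is replaced by a simulated one, as in decoupling by tangent sequences [19]. Inequality (5) is an analogue of the prophet inequality for dependent rewards [20]. Everything we need from these ideas is proved below.

### 1.2 Contribution

Our main result, Theorem 3, is a polynomial-time strategy with ratio $1-1/e-\varepsilon$ under arbitrary evolution. The benchmark is the best adaptive strategy with unlimited computing power. The case $T=1$ is the problem of [1]. Giving each epoch its own copy of the users covers the unweighted influence problem of [5].

Sec. 2 defines the model. Sec. 3 obtains the ratio from a *guide*, which is a constant-factor upper estimate of the value of the remaining campaign. Sec. 4 computes a guide in polynomial time. Sec. 5 gives hardness results, and Sec. 6 lists open questions.

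## 2 Problem Setting

### 2.1 Evolving DIC Model

There are $N$ users and $T$ epochs. The *environment* $\xi=(\xi_1,\dots,\xi_T)$ has an arbitrary distribution of finite support, and is not affected by seeding. The value $\xi_t$ is revealed at the start of epoch $t$. We write $\mathcal F_t$ for the history $(\xi_1,\dots,\xi_t)$.

The history determines a directed network $G_t$, with a probability $q_t(u)$ for each user and a probability $p_t(e)$ for each edge. Given $\xi$, edge $e$ is *live* in epoch $t$ with probability $p_t(e)$, independently over edges and epochs. In [1, Sec. 3], a propagation probability is random and is seen once the tail of its edge is active. Only its mean matters after the cascade ends, and that mean is $p_t(e)$.

A *simulator* takes a history, possibly empty, and returns a conditional sample of the remaining environment and networks. A simulator call and an arithmetic operation each count as one step.

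### 2.2 Adaptive Seeding Strategy

**Definition 1.** An *attempt* on $u$ in epoch $t$ succeeds with probability $q_t(u)$, independently of other attempts. If it succeeds, it *reaches* $u$ and all users connected from $u$ by live edges of that epoch, and it reveals the states of their out-edges. A *strategy* goes through the epochs in order and makes attempts one at a time, based on its observations and private coins. Its *payoff* is the number of users reached in at least one epoch. Its *value* $\mathrm{val}(\cdot)$ is the expected payoff.

As in [4], a user who is reached again in a later epoch passes the message on, but is counted once. Sec. 5 shows that the problem is inapproximable without this convention.

**Problem 1 (Evolving Adaptive Influence Maximization).** Given a budget $B$ and a simulator, find a strategy of maximum value that always makes at most $B$ attempts.

Let $OPT$ be this maximum. Let $OPT_t$ be the maximum conditional value, given $\mathcal F_t$, of a strategy that starts in epoch $t$ with budget $B$. A strategy may skip an epoch, so $OPT_t$ is a supermartingale. We set $OPT_0=OPT$.

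Fix $\varepsilon>0$, and let $\delta\in(0,1]$ be an additive tolerance. Table 1 lists the parameters.

| Symbol | Definition |
|---|---|
| $n$ | $\lceil NTB/\delta\rceil$, increased if necessary to exceed a constant depending on $\varepsilon$ |
| $L$ | $\lceil\log_2 n\rceil$ |
| $\phi$ | $n^{-2}$ |
| $\alpha$, $\theta$ | A small constant $\alpha\le\min(\varepsilon/7,1/10)$, and $\theta=1-\alpha$ |
| $h$, $s$ | $\lfloor B/L^2\rfloor$ and $\lceil B/L^5\rceil$ |

*Table 1. Notations.*

A quantity is *negligible* if it is $n^{-\omega(1)}$. Every Monte Carlo estimate below uses fresh samples and fails with negligible probability, whatever the history. A run makes polynomially many estimates, and all variables are polynomially bounded. Failures therefore change expectations by negligible amounts. We omit these amounts inside proofs, where they are absorbed by the terms in $\phi$.

### 2.3 An Example

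**Example 1.** Let $B=1$, and suppose that only one user $u$ ever accepts a sample.

(a) In one uniformly random epoch $u$ reaches everybody, and in the other epochs $u$ refuses. Then $OPT=N$, while any pattern fixed in advance obtains at most $N/T$.

(b) Let $N=2^T$. A trend survives each epoch with probability $1/2$. While it lasts, $u$ reaches $2^t$ users in epoch $t$, and afterwards $u$ refuses. The available payoff is a martingale of mean one, so $OPT=1$. A planner who knows $\xi$ obtains $(T+1)/2$.

Thus the pattern must be adaptive, and a constant ratio cannot be proved by comparison with hindsight alone.

## 3 Greedy Algorithm

The *gain* of an attempt is the conditional expected increase of the payoff. The value of a strategy is the expected sum of its gains. Our building block is the following.

**Rule 1.** A *lot* has a size $b$ and thresholds $\tau_t$. In epoch $t$, it attempts a node of largest gain as long as this gain is at least $\tau_t$. After $b$ attempts in total it is *full* and halts.

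The thresholds in our algorithms are at least $1/\mathrm{poly}(n)$. We estimate the gains and the threshold to within $\alpha\tau_t/4$, and test the best estimated gain against $1-\alpha/2$ times the estimated threshold. This ensures the following.

- **(R1)** Each attempt has gain at least $\theta\tau_t$, and at least half of the largest gain.
- **(R2)** If the lot leaves epoch $t$ without being full, all gains are at most $\tau_t$.

**Definition 2.** A *guide* is a random variable $W\in[\phi,\mathrm{poly}(n)]$, computed from $\xi$ and independent coins in polynomial time, such that

$$E[W\mid\mathcal F_t]\ge OPT_t\ \text{ for every history},\qquad E[W]\le C_0(OPT+\phi),$$

where $C_0$ is an absolute constant.

In this section we assume that a guide is given. We first express what a strategy leaves undone as a new instance. We then find a lot that is nearly as productive per attempt as the optimum. Finally we stack such lots.

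### 3.1 Transformation

We allow an *instance* to have a set $D$ of *targets*, determined by the complete environment. Only targets count in the payoff. In the original instance $I$, all users are targets.

**Property 1.** Let $R$ be the set of users reached so far, and $R_t$ the set reached so far in epoch $t$. The gain of $u$ in epoch $t$ is

$$q_t(u)\sum_{v\notin R}\Pr[v\in D\mid\mathcal F_t]\cdot\Pr[\,u\rightsquigarrow v\text{ in }G_t\text{ without the out-edges of }R_t\,].\tag{1}$$

In particular, it cannot increase when $R$ and $R_t$ grow.

*Proof.* No live edge leaves $R_t$, and the out-edges of the other nodes are unobserved. Given $\mathcal F_t$, these edges, the observations and the future environment are independent. ∎

Property 1 also applies to several strategies run together on the same live edges, with $R$ and $R_t$ denoting the unions of their reached sets.

**Property 2.** Suppose that a strategy marks some attempts, each before making it. There is a strategy that makes only the marked attempts and, under a coupling, reaches every user that the marked attempts newly reach. This remains true after conditioning on an initial history that contains no marked attempt.

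*Proof.* Run the given strategy virtually. When a node is first reached in an epoch of the virtual run, copy its real out-edges if the current attempt is marked, and sample them privately otherwise. Nodes newly reached by a marked attempt are joined to its seed by real live edges. They are therefore really reached, and their out-edges are observed. Ignore all other real observations. Each edge state is used once, so the virtual run has the correct law. ∎

**Definition 3.** Let $\pi$ be a strategy for an instance $J$. The *residual instance* $J/\pi$ is defined as follows.

- Its environment in epoch $t$ is that of $J$, together with the coins and observations of $\pi$ in that epoch.
- Its network is $G_t$ without the out-edges of the nodes that $\pi$ reaches in epoch $t$.
- Its targets are the targets of $J$ that $\pi$ never reaches.

The remaining edges are not observed by $\pi$, so they stay independent given the new environment. We simulate $J/\pi$ by simulating $J$ and continuing $\pi$. Let $\Gamma_t(J)$ be the largest gain in epoch $t$ for a strategy that has reached nobody. By Property 1, it bounds every gain in that epoch.

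**Property 3.** Let $\rho$ be a strategy for $J/\pi$.

(a) Running $\rho$ after $\pi$ in each epoch gives a strategy for $J$ of value $\mathrm{val}(\pi)+\mathrm{val}(\rho)$.

(b) Running $\pi$ privately gives a strategy for $J$ that makes only the attempts of $\rho$ and has value at least $\mathrm{val}(\rho)$.

(c) $OPT(J)\le\mathrm{val}(\pi)+OPT(J/\pi)$.

(d) $\Gamma_t(J/\pi)$ is at most the largest gain available to $\pi$ at the end of epoch $t$, which is at most $\Gamma_t(J)$.

*Proof.* A cascade in $J$ differs from the corresponding cascade in $J/\pi$ only by nodes that $\pi$ has reached, and their out-edges are known. Each cascade therefore determines the other, which gives (a) and (c). Part (b) is Property 2, and (d) follows from (1). ∎

Suppose that $J$ arises from $I$ by repeated residuals. Conditioned on the history of $J$ through epoch $t$, the mean of $W$ is still $E[W\mid\mathcal F_t]$. By Property 2, this mean still bounds the conditional value of any $B$ attempts made from epoch $t$ on.

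### 3.2 A Productive Lot

**Lemma 1.** Let $\Lambda\ge0$ be computed from the environment and independent coins, and let $\lambda_t=E[\Lambda\mid\mathcal F_t]$. Suppose that a strategy marks $Y$ attempts, each before making it, and let $t(i)$ be the epoch of attempt $i$. Then

$$E\sum_{i\text{ marked}}\lambda_{t(i)}=E[\Lambda Y].$$

In particular, a lot of size $b$ with thresholds $\lambda_t$ has value at least $\theta b\,E[\Lambda\mathbf 1(\text{full})]$.

*Proof.* Given $\mathcal F_t$, the number of marked attempts in epoch $t$ is independent of $\Lambda$. Sum over $t$. The last statement follows from (R1). ∎

Set

$$K=\lceil\alpha^{-2}\rceil,\qquad\eta=\frac{\alpha}{2K+2},\qquad b=\lceil\eta B\rceil .$$

We take $\alpha$ so small that $C_0\theta^K\le\alpha^2\eta$. Note that $B/b\le1/\eta$, and that $b>1$ implies $b\le2\eta B$.

For a lot $\pi$ of size $b$, let $\pi^-$ be the same strategy with the $b$-th attempt announced but withheld. Its record shows whether and when $\pi$ becomes full. We have $\mathrm{val}(\pi^-)\le\mathrm{val}(\pi)$, and $\mathrm{val}(\pi^-)=0$ if $b=1$.

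Algorithm 1 starts from a high price per attempt. It repeatedly lowers the price in those futures in which a lot fails to fill.

**Algorithm 1: Best-Lot$(J)$**

1. Let $\Lambda_1=W/(\alpha b)$. Let $\pi_0$ be the lot of size $b$ in $J$ with thresholds $E[\Lambda_1\mid\mathcal F_t]$, and let $J_1=J/\pi_0^-$.
2. For $k=1,\dots,K$:
   - Let $\lambda_{k,t}$ be the conditional mean of $\Lambda_k$ given the history of $J_k$ through epoch $t$.
   - Let $\pi_k$ be the lot of size $b$ in $J_k$ with thresholds $\theta\lambda_{k,t}$.
   - Set $J_{k+1}=J_k/\pi_k^-$ and $\Lambda_{k+1}=\Lambda_k\,(\theta+\alpha\mathbf 1(\pi_k\text{ full}))$.
3. Estimate each $\mathrm{val}(\pi_k)$ to within $\phi/(4B)$. Return the best lot, converted into a strategy for $J$ by Property 3(b).

**Lemma 2.** Let $J$ be $I$ or a residual instance of $I$. Best-Lot$(J)$ returns a strategy with at most $b$ attempts and value at least

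$$\frac bB\big(OPT(J)-6\alpha\,OPT-2\phi\big).$$

*Proof.* Let $\beta=\max_k\mathrm{val}(\pi_k)$. Let $\sigma$ be the epoch in which $\pi_0$ becomes full, with $\sigma=\infty$ if it never does. Define $\lambda_{K+1,t}$ as in step 2. We claim that

$$\Gamma_t(J_k)\le\lambda_{k,t}\qquad\text{for }t<\sigma\text{ and }1\le k\le K+1.\tag{2}$$

For $k=1$ this follows from (R2) and Property 3(d). Assume it for $k$.

- If $\pi_k$ is not full by the end of epoch $t$, then $\Gamma_t(J_{k+1})\le\theta\lambda_{k,t}\le\lambda_{k+1,t}$.
- If it is full, then $\Gamma_t(J_{k+1})\le\Gamma_t(J_k)\le\lambda_{k,t}=\lambda_{k+1,t}$.

This proves (2).

Lemma 1 gives $E[W\mathbf 1(\sigma\le T)]\le\alpha\beta/\theta$ and $E[\Lambda_k\mathbf 1(\pi_k\text{ full})]\le\beta/(\theta^2b)$. Hence $E[\Lambda_{k+1}]\le\theta E[\Lambda_k]+\alpha\beta/(\theta^2b)$. Iterating,

$$B\,E[\Lambda_{K+1}]\le\frac{B\beta}{\theta^2b}+\frac{\theta^KE[W]}{\alpha\eta}\le\frac{B\beta}{\theta^2b}+\alpha(OPT+\phi).\tag{3}$$

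Consider an optimal strategy for $J_{K+1}$. By (2) and Lemma 1, its attempts before epoch $\sigma$ contribute at most $B\,E[\Lambda_{K+1}]$. By the guide property, its other attempts contribute at most $E[W\mathbf 1(\sigma\le T)]$.

Also $\sum_k\mathrm{val}(\pi_k^-)\le\alpha B\beta/b$. Indeed, the sum vanishes if $b=1$, and otherwise $K+1=\alpha/(2\eta)\le\alpha B/b$. Property 3(c) now yields

$$OPT(J)\le\Big(\alpha+\frac\alpha\theta+\frac1{\theta^2}\Big)\frac{B\beta}b+\alpha(OPT+\phi)\le(1+5\alpha)\frac{B\beta}b+\alpha(OPT+\phi).$$

Solve for $\beta$, use $OPT(J)\le OPT$, and subtract the error of step 3. ∎

### 3.3 Approximation Ratio

**Algorithm 2: E-Greedy.** Let $S_0$ make no attempts. For $0\le j<\lfloor B/b\rfloor$, let $S_{j+1}$ run $S_j$ and then Best-Lot$(I/S_j)$ in each epoch. Execute the last strategy.

**Theorem 1.** Given a guide, E-Greedy makes at most $B$ attempts, runs in time $n^{O(\alpha^{-5})}$, and has value at least $(1-1/e-\varepsilon)OPT-\delta$.

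*Proof.* The budget bound is immediate. Let $x=(1-6\alpha)OPT-2\phi$. By Lemma 2 and Property 3(a),(c),

$$x-\mathrm{val}(S_{j+1})\le(1-b/B)\,(x-\mathrm{val}(S_j)).$$

The number $(b/B)\lfloor B/b\rfloor$ equals $1$ if $b=1$, and is at least $1-2\eta\ge1-\alpha$ otherwise. The final value is therefore at least

$$(1-e^{-(1-\alpha)})\max(x,0)\ge(1-1/e-7\alpha)OPT-2\phi .$$

A lot needs polynomially many conditional samples of its instance and of its price variable. Each residual thus multiplies the cost of a sample by $\mathrm{poly}(n)$. The residuals are nested $O(K/\eta)=O(\alpha^{-5})$ deep. ∎

## 4 Computing a Guide

We now work in the original instance. The hindsight optimum bounds $OPT_t$ in conditional expectation, but it can be too large by a factor of order $L$. We remove this factor in $O(\log L)$ halving rounds.

Done directly, each round would multiply the running time by a polynomial. We reduce that multiplier to $2^{O(\log^2L)}$ by two devices. A short seeding pattern limits the epochs at which prices must be computed, and biased sampling limits the number of samples per price.

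### 4.1 Hindsight

A *hindsight strategy* knows $\xi$, but not the live edges, and may visit epochs in any order. Properties 1 and 2 apply to it. Let $H_k=H_k(\xi)$ be the best value of a hindsight strategy with $k$ attempts. Let $H_k^{>t}$ be the best value when only epochs after $t$ are used. Property 2 gives $H_{2B}\le2H_B$.

**Lemma 3.** Suppose that $H_k^{>t}(\xi)\ge x>0$. Start a lot of size $k$ and constant threshold $x/(2k)$ in epoch $t+1$. Its value given $\xi$ is at least $x/16$.

*Proof.* Let $y$ be this value, let $p$ be the probability given $\xi$ that the lot fills, and write $H=H_k^{>t}(\xi)$. By (R1), $y\ge px/4$.

Run the optimal hindsight strategy after the lot. If the lot is not full, each attempt adds at most $x/(2k)$ in expectation. If it is full, the attempts together add at most $H$, by Property 2. Therefore

$$H\le y+x/2+pH.\tag{4}$$

If $p\ge1/4$, the first bound gives $y\ge x/16$. Otherwise (4) gives $y\ge x/4$. ∎

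The lot in Lemma 3 needs no hindsight. Hence

$$\Pr[H_B^{>t}\ge x\mid\mathcal F_t]\le16\,OPT_t/x.\tag{5}$$

**Lemma 4.** We have $E[H_B]\le48L\cdot OPT+\phi$ and $E[H_h]\le32\,OPT+\phi$. For $k\le B$, we can compute from $\xi$ in polynomial time a number $\hat H_k\in[\phi,35N]$ such that, except with negligible probability,

$$H_k+\phi\le\hat H_k\le32H_k+3\phi .$$

*Proof.* For the first bound, integrate (5) with $t=0$ over $[\phi,N]$.

Next take the lots of Lemma 3 for $x=\phi,2\phi,4\phi,\dots$ up to $N$. There are at most $3L+1$ of them. Their largest value $y$ given $\xi$ satisfies $y\le H_k\le32y+\phi$. For $k=h$ they can all be run side by side within budget $B$, which proves the second bound. Finally, estimate $y$ to within $\phi/64$ and output $32\hat y+2.5\phi$. For $k=0$ take $y=0$. ∎

### 4.2 A Short Seeding Pattern

We construct, online, numbers $a_1,\dots,a_T$ whose sum is $2^{O(\log^2L)}B$. Allowing only $a_t$ attempts in epoch $t$ will cost only a constant factor, up to a term in $H_h$.

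The *scales* are the powers of two, from the smallest one that is at least $N$ down to the largest one that is at most $\phi/(64B)$. There are at most $4L$ scales.

**Definition 4.** A *sweep* is a hindsight strategy that makes one *pass* for each scale $\ell$, in decreasing order of scale. Pass $\ell$ applies Rule 1 with threshold $\ell$ to the epochs $T,T-1,\dots,1$. Gains are measured relative to everything the sweep has reached. The pass ends after epoch 1, or after a prescribed number $k_\ell$ of attempts. Let $g$ be the sum of the scales of all attempts made so far. The whole sweep halts as soon as $g\ge\ell B$, where $\ell$ is the current scale.

A sweep makes at most $B$ attempts. Indeed, before an attempt at scale $\ell$ we have $g<\ell B$, and every earlier attempt has scale at least $\ell$.

Let $\mathcal K$ be the family of vectors $(k_\ell)$ with two properties:

- every entry has the form $js-1$ with $1\le j\le L^5+2$;
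- every entry outside some window of $\lceil5\log_2L\rceil$ consecutive scales equals $s-1$.

Then $|\mathcal K|=2^{O(\log^2L)}$.

**Definition 5.** Let $m_t^*$ be the expected total number of attempts made in epoch $t$ by all sweeps in $\mathcal K$, given $\mathcal F_t$. Compute an estimate $m_t\in[m_t^*,m_t^*+1/T]$ by simulation, always keeping $m_t\le|\mathcal K|B+1$. The pattern $A$ sets $a_t=\lceil m_t\rceil$ with probability $\min(1,m_t)$, and $a_t=0$ otherwise. Let $B^+=3(|\mathcal K|B+1)$. If the running sum would exceed $3L^2B^+$, the pattern is *cut*, and this entry and all later ones are set to zero.

A cut has negligible probability. In the uncut pattern, each entry is at most $B^+$. So is the conditional expectation of the sum of all later entries, because a draw has mean at most $2m_t$. Markov's inequality, applied whenever the sum passes a multiple of $3B^+$, gives $\Pr[\text{cut}]\le2^{-L^2}$.

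We append the estimates and draws to the environment, and write $\mathcal G_t$ for the extended history. An *$A$-strategy* makes at most $a_t$ attempts in epoch $t$ and at most $2B$ in total. Let $OPT_t^A$ be the best conditional value, given $\mathcal G_t$, of an $A$-strategy that starts in epoch $t$.

**Lemma 5.** There is an absolute constant $C_1$ such that, for every $t_0\ge1$ and every history,

$$OPT_{t_0}\le C_1\,E\big[OPT^A_{t_0}+H_h+\phi+N\mathbf 1(\text{cut})\,\big|\,\mathcal F_{t_0}\big].$$

*Proof.* Condition on $\mathcal F_{t_0}$ throughout. For $t\ge t_0$, define

$$z_t=OPT_t+\phi,\qquad\mu_t=\frac{z_t}{64B},\qquad\bar\mu_t=\max_{t'\ge t}\mu_{t'} .$$

Set $\bar\mu_t=\infty$ for $t<t_0$, and $z_\infty=0$. The process $z_t$ is a nonnegative supermartingale.

*Step 1: a comparison sweep.* Call an attempt of pass $\ell$ in epoch $t$ *affordable* if $\ell\ge\bar\mu_t$. In each pass, the affordable attempts come first. Let $S^*$ be a sweep whose prescribed numbers are replaced by the following rule. A pass ends if its next attempt would be unaffordable and its number of attempts is congruent to $s-1$ modulo $s$. Thus $S^*$ makes at most $4L(s-1)\le h$ unaffordable attempts.

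Use the same live edges for all sweeps, and the same coins, indexed by scale, epoch and attempt number. Then every run of $S^*$ makes the same attempts as some sweep in $\mathcal K$. To see this, round the number of attempts of each pass up to the form $js-1$. If $\ell^+$ is the first scale with at least $s$ attempts, then $g\ge s\ell^+$. Hence no attempt is made at any scale $\ell\le\ell^+/L^5$, which gives the window condition.

When $S^*$ ends, every gain in an epoch $t\ge t_0$ is at most

$$2\bar\mu_t+2g/B.\tag{6}$$

Indeed, let $\ell\le2\bar\mu_t$ be the smallest scale that is at least $\bar\mu_t$. If pass $\ell$ ends without the sweep halting, it has left epoch $t$ with all gains at most $\ell$. Otherwise the sweep halts at a scale $\ell'\ge\ell$, and $\ell'\le g/B$. In that case pass $2\ell'$ has left epoch $t$ with all gains at most $2\ell'$. If there is no such pass, all gains are at most $N\le\ell'$.

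Let $c_t$ be the expected number of affordable attempts of $S^*$ in epoch $t$, given $\mathcal F_t$. Let $r_{t,v}$ be the probability, given $\mathcal F_t$, that the first attempt of $S^*$ to reach $v$ is an affordable attempt in epoch $t$. Then

$$c_t\le\min(m_t^*,B),\qquad\sum_vr_{t,v}\ge\frac{c_t\mu_t}2,\qquad E\Big[\sum_{t'>t}r_{t',v}\,\Big|\,\mathcal F_t\Big]\le1.\tag{7}$$

Let $\sigma$ be the first epoch with $c_{t_0}+\dots+c_\sigma\ge B$, or $\infty$ if there is none. Put $Q=E\sum_{t\le\sigma}\sum_vr_{t,v}$. On the event $t\le\sigma$ we have $z_t\ge E[z_\sigma\mid\mathcal F_t]$. Hence (7) gives

$$Q\ge E[z_\sigma]/128.\tag{8}$$

*Step 2: $Q$ is large.* Let $O$ be an optimal strategy starting in epoch $t_0$. Let $o_t$ be the expected number of users it newly reaches in epoch $t$, given $\xi$. This number depends only on $\mathcal F_t$.

Call epoch $t$ *good* if $\bar\mu_t\le8\mu_t$, and let $o$ be the sum of $o_t$ over the good epochs. By the maximal inequality for nonnegative supermartingales, epoch $t$ is good with probability at least $7/8$ given $\mathcal F_t$. Thus $E[o]\ge\frac78OPT_{t_0}$.

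Given $\xi$, run $O$ after $S^*$ on the same live edges. By (R1), $E[g\mid\xi]\le2\,\mathrm{val}(S^*\mid\xi)$. So (6) and Property 1 give

$$o\le5\,\mathrm{val}(S^*\mid\xi)+P,\qquad P=E\Big[\sum_{i\in O}16\mu_{t(i)}\,\Big|\,\xi\Big].$$

Optional stopping, applied to each of the $B$ attempts, gives $E[P]\le z_{t_0}/4$.

Let $Q(\xi)$ be the part of $\mathrm{val}(S^*\mid\xi)$ due to affordable attempts in epochs up to $\sigma$. Its mean is $Q$. By Property 2,

$$\mathrm{val}(S^*\mid\xi)\le Q(\xi)+H_h+H_B^{>\sigma},$$

where the last term is zero if $\sigma=\infty$.

We use these bounds when $H_B^{>\sigma}\le128z_\sigma$. By (5), the opposite event has probability at most $1/8$ given $\mathcal F_\sigma$. On that event we use $o\le\sum_{t\le\sigma}o_t+\sum_{t>\sigma}o_t$. The first sum is determined by $\mathcal F_\sigma$, so it contributes at most $OPT_{t_0}/8$. The second contributes at most $E[z_\sigma]$. Altogether,

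$$\tfrac78OPT_{t_0}\le5Q+5E[H_h]+641E[z_\sigma]+\tfrac14z_{t_0}+\tfrac18OPT_{t_0}.$$

With (8), this gives

$$OPT_{t_0}=O\big(Q+E[H_h]+\phi\big).\tag{9}$$

*Step 3: an $A$-strategy of value $\Omega(Q)$.* Fix $\mathcal F_t$ with $c_t>0$. Simulate privately the future environment and all attempts of $S^*$ other than its affordable attempts in epoch $t$. Divide the latter attempts into consecutive blocks of $\lceil c_t\rceil$. The expected number of nonempty blocks is at most $\min(c_t,2)\le2\min(1,c_t)$.

Choose a situation in which a nonempty block begins, with probability proportional to its probability of occurring. Execute that block for real, using Property 2. This procedure needs only $\mathcal F_t$ and makes at most $\lceil c_t\rceil$ attempts. It reaches each $v$ with probability at least $r_{t,v}/(2\min(1,c_t))$.

First suppose that the pattern is never cut. In an epoch $t\le\sigma$ with $a_t>0$, *plan* this procedure with probability $\min(1,c_t)/(4\min(1,m_t))$. This respects $a_t$, because $c_t\le m_t$. Given $\xi$, epochs are planned independently, each with probability $\min(1,c_t)/4$. Charge $\lceil c_t\rceil$ to a planned epoch, so that the expected charge is at most $c_t/2$.

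Execute a planned epoch if the earlier charges total less than $B$. Fewer than $2B$ attempts are then made. For $t\le\sigma$, Markov's inequality shows that the earlier charges total less than $B$ with probability at least $1/2$, given $\xi$.

Fix $v$. The event that epoch $t\le\sigma$ is planned and its procedure would reach $v$ has probability at least $r_{t,v}/8$, given $\xi$. Thin it to have exactly this probability. Given $\xi$, it is independent of the events and charges of other epochs. By Bonferroni's inequality and (7),

$$\Pr[v\text{ is reached}]\ge E\sum_{t\le\sigma}\Big(\frac{r_{t,v}}{16}-\frac{r_{t,v}}{64}\sum_{t'>t}r_{t',v}\Big)\ge\frac3{64}\,E\sum_{t\le\sigma}r_{t,v}.$$

The value is therefore at least $3Q/64$. Halting when the pattern is cut loses at most $N\Pr[\text{cut}]$. Together with (9), this proves the lemma. ∎

### 4.3 Halving the Excess

Let $\hat H=\hat H_B$ be computed once for each complete path. An *$A$-bound* is a variable $X$, computed from the extended environment, $\hat H$ and independent coins, such that

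$$\hat H/L\le X\le L\hat H,\qquad M_t:=E[X\mid\mathcal G_t]\ge OPT^A_t\ \text{ for every history}.$$

Since $H_{2B}\le2H_B$, the variable $X_0=2\hat H$ is an $A$-bound. By Lemma 4, $E[X_0]=O(L)(OPT+\phi)$.

The *checkpoints* are epoch 1 and the epochs at which $\lfloor(a_1+\dots+a_t)/s\rfloor$ increases. There are $2^{O(\log^2L)}$ of them. On any stretch of epochs without a checkpoint, the entries $a_t$ sum to at most $s-1$.

Let $t^*$ be the last checkpoint up to $t$. Epoch $t$ is *fresh* if $M_t/M_{t^*}\in[1/4,4]$, and *stale* otherwise.

**Lemma 6.** Given any history $\mathcal G_{t_0}$, except with negligible probability, the entries $a_t$ of the stale epochs $t\ge t_0$ sum to at most $h$.

*Proof.* Let $t_{j+1}$ be the first epoch $t>t_j$ with $M_t/M_{t_j}\notin(1/2,2)$. For positive $x\notin(1/2,2)$ we have $\sqrt x\le\kappa(1+x)/2$, where $\kappa=2\sqrt2/3<1$. Optional stopping gives

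$$E\big[\sqrt{M_{t_{j+1}}}\,\mathbf 1(t_{j+1}\le T)\,\big|\,\mathcal G_{t_j}\big]\le\kappa\sqrt{M_{t_j}} .$$

Both $M_t$ and $1/M_t$ are polynomially bounded. Hence $t_{L^2}$ exists with probability at most $\mathrm{poly}(n)\,\kappa^{L^2}$, which is negligible.

If $t$ is stale and $t^*\ge t_0$, then $(t^*,t]$ contains some $t_j$. So, except with negligible probability, at most $L^2+1$ stretches contain a stale epoch $t\ge t_0$. Finally, $(L^2+1)(s-1)\le h$. ∎

At each checkpoint, compute an estimate $\hat M_t\in[M_t/2,2M_t]$ as described in Sec. 4.4. Let $U$ be the lot of size $B$ with thresholds $\tau_t=\hat M_{t^*}/(32B)$, modified to leave epoch $t$ once it has made $a_t$ attempts there. In fresh epochs,

$$\frac{M_t}{256B}\le\tau_t\le\frac{M_t}{4B}.\tag{10}$$

Given the complete path and the thresholds, let $\hat y$ be an upper estimate of the value of $U$, accurate to within $\phi$. Simulate one further run of $U$, and set

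$$X'=\tfrac12X+X\mathbf 1(U\text{ full})+3\hat y+\hat H_h+\hat H/L.\tag{11}$$

If the estimates are correct, then $X'\le\frac32X+36\hat H$. We enforce this inequality by truncation.

**Lemma 7.** If $X$ is an $A$-bound, then $E[X'\mid\mathcal G_t]\ge OPT^A_t$ for every history, and

$$E[X']\le\tfrac12E[X]+O(OPT+\phi).$$

*Proof.* The pattern and the thresholds are generated online, so $U$ is feasible for Problem 1. By Lemma 6, a full run makes at least $B/2$ attempts in fresh epochs. Thus (R1), (10) and Lemma 1 give

$$OPT\ge\mathrm{val}(U)\ge E[X\mathbf 1(U\text{ full})]/1024 .$$

The last three terms of (11) have mean $O(OPT+\phi)$, by $\mathrm{val}(U)\le OPT$ and Lemma 4. This proves the bound on $E[X']$.

Now condition on $\mathcal G_{t_0}$, and let $O$ be an $A$-strategy starting in epoch $t_0$. Run $U$ from epoch 1 on the same live edges, ahead of $O$ in each epoch. Let $\sigma$ be the epoch in which $U$ becomes full, or $\infty$. The value of $O$ is at most $\mathrm{val}(U)$ plus the expected gains of its attempts in the joint run. We bound these gains in four groups.

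1. *Epochs $t\ge\sigma$.* By Property 2 and the $A$-bound at epoch $\max(\sigma,t_0)$, these contribute at most $E[X\mathbf 1(U\text{ full})]$.
2. *Stale epochs.* By Lemma 6 and Property 2, these contribute at most $E[H_h]$.
3. *Fresh epochs $t<\sigma$ in which $U$ makes fewer than $a_t$ attempts.* By (R2) and (10), each gain is at most $M_t/(4B)$. As $O$ makes at most $2B$ attempts, Lemma 1 bounds the total by $E[X]/2$.
4. *Epochs $t<\sigma$ in which $U$ makes $a_t$ attempts.* Here $O$ makes at most $a_t$ attempts. By (R1) and Property 1, each has at most twice the gain of any attempt of $U$ in that epoch. The total is at most $2\,\mathrm{val}(U)$.

Adding these bounds gives $\mathrm{val}(O)\le E[X']$ under the conditioning. The slack $\phi$ in $\hat H_h$ absorbs the negligible terms. ∎

### 4.4 Implementation Issues

Apply (11) for $r=\lceil\log_2L\rceil$ rounds, obtaining $X_0,\dots,X_r$. By induction,

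$$\hat H/L\le X_j\le\big(74\cdot(3/2)^j-72\big)\hat H\le L\hat H$$

for large $n$. So every $X_j$ is an $A$-bound, and Lemma 7 gives $E[X_r]=O(OPT+\phi)$.

It remains to estimate $M_t$ with few evaluations of $X_j$. Given $\mathcal G_t$, sample a continuation together with its $\hat H$, and accept it with probability $\hat H/(35N)$. Obtaining an accepted sample takes polynomial time, except with negligible probability, and does not evaluate $X_j$. If $\tilde E$ denotes expectation over accepted samples, then

$$M_t=E[\hat H\mid\mathcal G_t]\cdot\tilde E[X_j/\hat H].$$

The first factor can be estimated to relative error $1/4$ in polynomial time, again without evaluating $X_j$. Since $X_j/\hat H\in[1/L,L]$, the Chernoff bound shows that $L^5$ accepted samples estimate the second factor to relative error $1/4$, with negligible failure probability. The product is within a factor two of $M_t$.

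These estimates are needed only at checkpoints, and all simulated runs of $U$ on a path share them. One evaluation of $X_{j+1}$ therefore uses $2^{O(\log^2L)}$ evaluations of $X_j$ and polynomial additional work. Evaluating $X_r$ takes time

$$2^{O(\log^3L)}\,\mathrm{poly}(n)=\mathrm{poly}(n).$$

**Theorem 2.** Every instance of Problem 1 has a guide, computable from the simulator in polynomial time.

*Proof.* Given $\xi$, draw the pattern and $\hat H$, and output

$$W=C_1\big(X_r+2\hat H_h+N\mathbf 1(\text{cut})\big),$$

where we may assume $C_1\ge1$. Since $X_r$ is an $A$-bound, Lemma 5 gives $E[W\mid\mathcal F_t]\ge OPT_t$. The bound on $E[X_r]$, Lemma 4 and the negligible probability of a cut give $E[W]=O(OPT+\phi)$. ∎

Theorems 1 and 2 together give the main result.

**Theorem 3.** For every fixed $\varepsilon>0$ and every $\delta\in(0,1]$, E-Greedy runs in time polynomial in $N$, $T$, $B$ and $1/\delta$, and always makes at most $B$ attempts. Under any evolution of the network, its value is at least

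$$(1-1/e-\varepsilon)\,OPT-\delta .$$

**Corollary 1.** If $OPT\ge1/\mathrm{poly}(NTB)$, then E-Greedy is a polynomial-time $(1-1/e-\varepsilon)$-approximation. This holds, for example, if some user accepts a sample in the first epoch with inverse-polynomial probability.

*Proof.* Apply Theorem 3 with $\varepsilon/2$, and with $\delta$ equal to $\varepsilon/2$ times the lower bound on $OPT$. ∎

## 5 Hardness

We use two known results. For every $\varepsilon>0$, it is NP-hard to approximate maximum coverage within $1-1/e+\varepsilon$ [21]. It is also NP-hard to approximate maximum independent set on $m$ vertices within $m^{1-\varepsilon}$ [22].

Part (a) below is the standard reduction, as in [2]. Part (b) concerns a variant similar to the transient model of [6], where submodularity is known to fail.

**Theorem 4.** Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the following hold for every $\varepsilon>0$.

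(a) No polynomial-time strategy has ratio $1-1/e+\varepsilon$, even for $T=1$.

(b) Suppose that users pass the message on only in the first epoch in which they are reached. Then no polynomial-time strategy has ratio $N^{-1/3+\varepsilon}$, even if the evolution is deterministic.

*Proof.* (a) Represent each set by a user who always accepts. Give this user sure edges to many copies of each element of the set, and let the copies refuse samples. With enough copies, the seeds themselves form an arbitrarily small fraction of the optimal payoff.

(b) Take a graph with vertices $1,\dots,m$, and let $B=T=m$. Create one user for each edge. For each vertex, create a source, a hub and $m^2$ leaves, so that $N=\Theta(m^3)$. In epoch $i$, only source $i$ accepts. The network of that epoch is a sure path from this source through the users of all edges at $i$ to hub $i$, followed by sure edges to its leaves.

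The vertices whose hubs are reached form an independent set, because a shared edge user relays in only one epoch. Conversely, seeding the sources of an independent set reaches all its hubs. If $j$ hubs are reached, the payoff lies between $jm^2$ and $(j+2)m^2$. A strategy with the stated ratio, repeated polynomially often, would therefore give an $O(m^{1-3\varepsilon})$-approximation for independent set. ∎

## 6 Conclusion and Future Work

We have shown that arbitrary evolution of a social network does not lower the approximation threshold $1-1/e$ of adaptive influence maximization, provided that the evolution can be observed and simulated. Greedy selection still decides which users to seed, and a martingale price decides when.

Several questions remain. Our running time is $n^{O(\varepsilon^{-5})}$, so the algorithm is not practical, and we do not know whether the dependence on $1/\varepsilon$ can be made polynomial. We also assume that a cascade ends within its epoch and that the campaign does not affect the evolution. It would be useful to know how far either assumption can be relaxed.
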